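# Recognizing Q-matrices of the linear complementarity problem is $\Pi_2^p$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square matrix $M$ is a *Q-matrix* if the *linear complementarity problem* (LCP) with matrix $M$ is solvable for every right-hand side. It is a *$Q_0$-matrix* if the LCP is solvable whenever it is feasible. We prove that recognizing either class among rational matrices is $\Pi_2^p$-complete. The hardness holds for symmetric nondegenerate matrices with exactly one positive eigenvalue and polynomially bounded integer entries, even if changing the entries by at most 1 cannot affect the answer. Hence, unless the polynomial hierarchy collapses, neither class has a characterization in NP, co-NP or $\Sigma_2^p$. By a further reduction, the Q-matrix criterion of Solan and Solan for quitting games, which concerns matrices with zero diagonal, is also $\Pi_2^p$-complete.

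*Keywords:* Linear complementarity problem, Q-matrix, complementary cone, polynomial hierarchy, quitting game

*MSC:* 90C33, 68Q17

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the linear complementarity problem asks for vectors satisfying

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf{xs}=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0, \tag{LCP}$$

where $\mathbf{xs}$ is the componentwise product. The problem is *feasible* if its linear constraints can be satisfied. We write $M\in Q$ if it is solvable for all $\mathbf q$, and $M\in Q_0$ if it is solvable for all $\mathbf q$ for which it is feasible. We write $M\in R_0$ if the only solution for $\mathbf q=\mathbf 0$ is zero. A matrix is *nondegenerate* if all its principal minors are nonzero. Background on these classes can be found in the book of Cottle et al. [3].

Describing the class $Q$ is one of the oldest problems of the subject. By the work of Samelson et al. [14] and Murty [12], the LCP has exactly one solution for every $\mathbf q$ if and only if $M$ is a P-matrix, that is, its principal minors are positive. No comparable description has been found for existence alone. Pivoting arguments and degree theory give sufficient conditions [3, 10], and some subclasses are fully understood. Sufficient matrices belong to $Q_0$ [4], so one linear program decides whether they belong to $Q$. Aganagić and Cottle [1] proved that a matrix with nonnegative principal minors is in $Q$ exactly when it is in $R_0$.

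The general case is less regular. Kelly and Watson [9] showed that $Q$ is neither open nor closed among the nondegenerate matrices of order four. Finite tests were given by Gale (see [1]), Naiman and Stone [13], and De Loera and Morris [7]. None of them is polynomial.

Several related problems have been classified. Solvability of a single LCP is NP-complete [2]. Coxson [5] proved co-NP-completeness for the recognition of P-matrices, and Tseng [17] did so for several other classes, including the column sufficient matrices. Recently, Ma et al. [11] settled the case of sufficient matrices. All these results concern the first level of the polynomial hierarchy. We know of no earlier determination of the complexity of $Q$ or $Q_0$.

Our starting point is a remark of Darvay, Illés and Rigó [6]. Among the applications of LCPs they mention the work of Solan and Solan [15] on quitting games, and they observe that it has not been studied computationally. The criterion in that application asks whether a payoff matrix belongs to $Q$, so it involves all right-hand sides at once.

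In this paper we prove that recognizing $Q$ and $Q_0$ is complete for the second level of the hierarchy, and that the criterion for quitting games is equally hard. The obstacle is that *every* coordinate of $\mathbf q$ is universally quantified. A reduction to a single LCP can choose the constants in its auxiliary equations. Here each auxiliary equation brings a new arbitrary constant. We overcome this with a family of almost singular complementary cones, each close to a half-space. These cones cover every $\mathbf q$ whose auxiliary coordinates are not negligible. A quantified formula is then encoded in the thin region that remains.

Section 2 contains the basic notions and the upper bound. The matrix used in the reduction is defined in Section 3 and analysed in Section 4, which ends with the main result, Theorem 4.5. Section 5 treats quitting games, and Section 6 lists some open questions.

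## 2. Complementary cones and the polynomial hierarchy

We denote by $\|\cdot\|$ the maximum norm and its induced matrix norm, by $\|\cdot\|_2$ the Euclidean norm, and by $\mathbf e$ the vector of ones. For an index set $S$, we write $\mathbf q_S$ for the subvector and put $q(S)=\sum_{i\in S}q_i$.

### 2.1. Complementary cones

For an index set $J$, the *complementary matrix* $C_J$ takes its $i$th column from $-M$ if $i\in J$, and from $I$ otherwise. Putting $\mathbf r=\mathbf x+\mathbf s$ shows that (LCP) is solvable if and only if

$$C_J\mathbf r=\mathbf q,\qquad \mathbf r\ge\mathbf 0$$

has a solution for some $J$. Thus the solvable right-hand sides form the union $K(M)$ of the $2^n$ closed cones generated by the matrices $C_J$. The feasible right-hand sides form the cone $\operatorname{pos}(I,-M)$ generated by all $2n$ columns.

### 2.2. The upper bound

A language is in $\Pi_2^p$ if membership can be written as "for every string $y$ there is a string $z$ such that a polynomial-time test succeeds", with $y$ and $z$ of polynomial length. The complements of these languages form $\Sigma_2^p$.

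**Lemma 2.1.** *For rational matrices, membership in $Q$ and membership in $Q_0$ are in $\Pi_2^p$.*

*Proof.* We may assume that $M$ is integral. Consider all hyperplanes spanned by $n-1$ linearly independent columns of $(I,-M)$. They have integer normals $\mathbf p_1,\mathbf p_2,\dots$, each of polynomial bit size, and they include the coordinate hyperplanes.

A cone generated by at most $n$ columns either lies in one of these hyperplanes or has all its facets in them. Both $K(M)$ and, by Carathéodory's theorem, $\operatorname{pos}(I,-M)$ are unions of such cones. Hence solvability and feasibility are constant on each open cell of the arrangement.

Let $\Omega$ be $\mathbb R^n$ or $\operatorname{pos}(I,-M)$, and suppose that $\Omega\not\subseteq K(M)$. Since $K(M)$ is closed and $\Omega$ is the closure of its interior, $\Omega\setminus K(M)$ contains a nonempty open set. It therefore contains a cell. After changing signs of normals, this cell is given by $\mathbf p_j^T\mathbf q>0$ for all $j$. The polyhedron given by $\mathbf p_j^T\mathbf q\ge1$ for all $j$ is nonempty and pointed. A vertex of it is determined by $n$ equations, so it has polynomial bit size.

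Consequently, it suffices to quantify over rational $\mathbf q$ of polynomial size. For each of them, feasibility is decidable in polynomial time and solvability is in NP. ∎

### 2.3. Quantified formulas

We use the theorem of Stockmeyer [16] and Wrathall [18] that it is $\Pi_2^p$-complete to decide the truth of

$$\forall\alpha_1,\dots,\alpha_k\ \exists\beta_1,\dots,\beta_l:\ \psi(\alpha,\beta), \tag{1}$$

where $\psi$ is a conjunction of $m$ clauses with at most three literals each. We may assume that $k\ge1$ and that the $j$th clause is $\alpha_j\vee\neg\alpha_j$ for $j\le k$. By repeating a clause, we may also assume that $m$ exceeds any fixed constant.

As in Karp's reduction to the clique problem [8], let $V$ be the set of occurrences of literals in $\psi$. Two occurrences *conflict* if they lie in the same clause or are negations of each other. A *witness* is a set of $m$ pairwise nonconflicting occurrences. It contains exactly one occurrence from each clause.

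For $j\le k$, let $v_j$ and $v_{-j}$ be the two occurrences in the $j$th clause. A *transversal* is a set $\mathcal I\subset\{\pm1,\dots,\pm k\}$ containing exactly one of $j,-j$ for each $j$. Then (1) is true if and only if, for every transversal $\mathcal I$, some witness contains $\{v_i:i\in\mathcal I\}$.

## 3. A matrix associated with a quantified formula

Let $T=\{-k,\dots,k\}$. We introduce a set $G$ of *tests*. Each test $g$ has a set $T_g\subseteq T$ and a number $d_g$, as follows.

| Test | $T_g$ | $d_g$ |
|---|---|---|
| a sign test for each $i\in T$ | $\{i\}$ | $-1/10$ |
| a pair test for each $j=1,\dots,k$ | $\{j,-j\}$ | $4/5$ |
| the main test $g_*$ | $\{0\}$ | $1/2$ |

Put $N=m+3$ and form the disjoint union

$$Y=V\cup G\cup\{a,b,c,h,h'\}\cup W,$$

where $W$ consists of $3N$ *fillers*. The matrix will be indexed by the disjoint union $T\cup Y$, whose size is denoted by $n$. We set

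$$\delta=n^{-5},\quad \varepsilon=n^{-8},\quad \theta=n^{-16},\quad \eta=n^{-26},\quad \gamma=N-\theta\varepsilon,\quad \omega=\frac{\varepsilon}{2-\theta\varepsilon}.$$

All $O(\cdot)$ and $o(1)$ estimates below are uniform, with absolute constants, and $n$ is assumed to exceed a suitable absolute constant.

We extend the conflict relation to $Y$ by three rules:

- any two tests conflict;
- every test conflicts with $h$ and with $h'$;
- every test other than $g_*$ conflicts with every element of $V$.

A set $S\subseteq Y$ is *admissible* if it has no conflicting pair and, in case $g_*\in S$, the set $S\cap V$ is a witness. For the indicator vector $\chi$ of $S$, let

$$\Phi(\chi)=n\sum_{\{p,p'\}\text{ conflicting}}\chi_p\chi_{p'}+\chi_{g_*}\Big(m-\sum_{p\in V}\chi_p\Big).$$

We have $|V|<n$, and a conflict-free subset of $V$ has at most $m$ elements. Hence $\Phi=0$ on admissible sets and $\Phi\ge1$ on all other sets. Define

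$$F(\chi)=7n\,\Phi(\chi)-\chi_c\sum_{g\in G}\chi_g\big(|T_g|-\delta d_g\big)+\varepsilon\,\sigma(S)-2\omega\chi_h\chi_{h'}, \tag{2}$$

where $\sigma(S)=(2\chi_a-1)(2\chi_b-1)\in\{-1,1\}$.

This is a multilinear polynomial of degree two with constant term $\varepsilon$. Let $B$ be the symmetric matrix with its linear coefficients on the diagonal and half of its quadratic coefficients off the diagonal. Then $F(\chi)=\varepsilon+\chi^TB\chi$ for $\chi\in\{0,1\}^Y$. The entries of $B$ are $O(n^2)$, and its rows and columns indexed by $W$ vanish.

Define $A\in\mathbb R^{T\times Y}$ by

$$(A\mathbf x)_i=\frac{\delta}{N}\,x(Y)+(1-\delta)\sum_{g:\,i\in T_g}x_g-\frac{3\delta}{4}\cdot\begin{cases}x_{v_i},& i\ne0,\\ x_h+x_{h'},& i=0.\end{cases}$$

Each $i$ belongs to $T_g$ for exactly two tests, so $\|A\|\le2+o(1)$. With blocks ordered as $T,Y$, our matrix is

$$M=-I+\begin{pmatrix}0&A\\ \theta A^T&\gamma^{-1}\mathbf e\mathbf e^T+\theta B\end{pmatrix}. \tag{3}$$

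It is computable in polynomial time. The part $-I+\gamma^{-1}\mathbf e\mathbf e^T$ has the shape of Murty's Q-matrix $-3I+2\mathbf e\mathbf e^T$ of order three [12]. It makes $C_J$ almost singular when $|J\cap Y|=N$, so that the small terms determine the solution. The indices $a,b$ will provide the cones that cover the auxiliary coordinates, and $c$ switches a test on. The indices $h,h'$ are needed only in Section 5.

We record two consequences of the definition. First, the indicator vector $\mathbf x^0$ of $W$ satisfies

$$M\mathbf x^0\ge\delta\mathbf e, \tag{4}$$

so every right-hand side is feasible.

Second, let $S$ be admissible with $|S|=N$, and let $g$ be its test. If $S$ contains no test, we put $T_g=\emptyset$ and $d_g=0$. Then $\pi=A\chi$ satisfies

$$\pi_i=\begin{cases}1,& i\in T_g,\\ \delta\mu_i,& i\in T\setminus T_g,\end{cases}\qquad\text{where}\quad \mu_i=\begin{cases}1-\frac34\chi_{v_i},& i\ne0,\\ 1-\frac34(\chi_h+\chi_{h'}),& i=0.\end{cases} \tag{5}$$

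## 4. Analysis of the construction

### 4.1. Technical lemmas

The first lemma reduces each complementary system of $M$ to one scalar equation.

**Lemma 4.1.** *Let $J\subseteq T\cup Y$, let $\chi$ be the indicator vector of $S=J\cap Y$, and let $\pi=A\chi$. There are a vector $\mathbf u$, a number $D$, and linear maps $\mathbf q\mapsto\mathbf w$ and $\mathbf q\mapsto L$ such that $C_J\mathbf r=\mathbf q$ holds if and only if*

$$\mathbf r=\lambda\mathbf u+\mathbf w,\qquad D\lambda+L=0$$

*for some $\lambda$. In this case $\lambda=r(S)/\gamma$. Moreover, the following hold.*

*(i) We have $\mathbf u_T=\pi+O(n^{-13})$, $\mathbf u_Y=\mathbf e+O(n^{-13})$ and*

$$D=\frac{|S|-N}{\theta}+F(\chi)+\sum_{i\in J\cap T}\pi_i^2+O(n^{-9}).$$

*(ii) If $\|\mathbf q_T\|\le1$ and $\|\mathbf q_Y\|\le\theta$, then $\mathbf w_T=\mathbf q_T+O(n^{-13})$, $\mathbf w_Y=O(n^{-13})$ and*

$$L=\frac{q(S)}{\theta}+\sum_{i\in J\cap T}\pi_iq_i+O(n^{-9}).$$

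*(iii) If $|D|\ge\varepsilon/2$, then $C_J$ is invertible and $\|C_J^{-1}\|\le1/\eta$.*

*Proof.* Let $\mathbf x$ agree with $\mathbf r$ on $J$ and vanish elsewhere. Since $C_J\mathbf r=\mathbf r-(M+I)\mathbf x$, the system $C_J\mathbf r=\mathbf q$ is equivalent to

$$\mathbf r_T=A\mathbf x_Y+\mathbf q_T,\qquad \mathbf r_Y=\lambda\mathbf e+\theta(B\mathbf x_Y+A^T\mathbf x_T)+\mathbf q_Y, \tag{6}$$

together with $\gamma\lambda=r(S)$. Summing the second part of (6) over $S$ shows that, given (6), this last equation is equivalent to

$$\Big(\frac{|S|-N}{\theta}+\varepsilon\Big)\lambda+\chi^TB\mathbf x_Y+\pi^T\mathbf x_T+\frac{q(S)}{\theta}=0. \tag{7}$$

Regard $\lambda$ as a parameter in (6). We have $\|A\|=O(1)$ and $\theta(\|B\|+\|A^T\|)=O(n^{-13})$. Substituting the first part of (6) into the second therefore gives $\|\mathbf r\|=O(|\lambda|+\|\mathbf q\|)$ for every solution. In particular, the homogeneous system has only the zero solution. So (6) has a unique solution, which we write as $\lambda\mathbf u+\mathbf w$. Inserting it into the left side of (7) defines $D\lambda+L$.

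Now take either $(\lambda,\mathbf q)=(1,\mathbf 0)$, or $\lambda=0$ and $\mathbf q$ as in (ii). In both cases (6) yields

$$\mathbf r_Y=\lambda\mathbf e+O(n^{-13}),\qquad \mathbf r_T=\lambda\pi+\mathbf q_T+O(n^{-13}).$$

The absolute values of the entries of $B$ sum to $O(n^4)$. Substitution in (7) thus proves (i) and (ii).

For arbitrary $\mathbf q$ we have $\|\mathbf w\|=O(\|\mathbf q\|)$ and $|L|=O(n^{17}\|\mathbf q\|)$. If $|D|\ge\varepsilon/2$, the unique solution has norm $O(n^{25}\|\mathbf q\|)$, which gives (iii). ∎

Call $S\subseteq Y$ *neutral* if it is admissible, has $N$ elements, does not contain both $h$ and $h'$, and does not contain both $c$ and a test. For such a set, $F(\chi)=\varepsilon\sigma(S)$. The next lemma rests on the classical fact that the parity of two bits is not linearly separable.

**Lemma 4.2.** *Suppose that a witness exists. For every $\mathbf y\in\mathbb R^Y$ there is a neutral set $S$ with $-\sigma(S)\,y(S)\ge\|\mathbf y\|/15$.*

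*Proof.* Let $\Lambda$ be the maximum of $-\sigma(S)y(S)$ over the neutral sets. Call a neutral set *plain* if it avoids $a$ and $b$ and contains at least two fillers.

Let $S$ be plain. Form $S_a$ by replacing one filler by $a$, form $S_b$ by replacing another filler by $b$, and form $S_{ab}$ by making both replacements. All four sets are neutral, and

$$y(S),\,y(S_{ab})\ge-\Lambda,\qquad y(S_a),\,y(S_b)\le\Lambda,\qquad y(S)+y(S_{ab})=y(S_a)+y(S_b).$$

It follows that $\Lambda\ge0$ and that all four sums have absolute value at most $3\Lambda$.

Every $N$-subset of $W$ is plain. Comparing two such subsets that differ by one exchange gives $|y_p-y_{p'}|\le6\Lambda$ for all fillers $p,p'$. The average of $\mathbf y$ over such a subset has absolute value at most $3\Lambda$. Hence $|y_p|\le9\Lambda$ for every filler.

Let $p\notin W\cup\{g_*\}$. Replacing one element of an $N$-subset of $W$ by $p$ gives a plain set or a set of the form $S_a$ or $S_b$. Therefore $|y_p|\le6\Lambda+9\Lambda$.

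Finally, a witness together with three fillers is plain, and it remains plain when one filler is replaced by $g_*$. Thus $|y_{g_*}|\le15\Lambda$ as well. ∎

### 4.2. True formulas

**Lemma 4.3.** *Suppose that (1) is true. For every $\mathbf q$ there is a set $J$ such that $C_J$ is invertible and*

$$\|C_J^{-1}\|\le\frac1\eta,\qquad C_J^{-1}\mathbf q\ge\frac{\|\mathbf q\|}{20}\,\mathbf e. \tag{8}$$

*For this $J$ and every matrix $E$ with $\|E\|\le\eta^3$, we have $\|(C_J+E)^{-1}\|\le2/\eta$ and $(C_J+E)^{-1}\mathbf q\ge\mathbf 0$.*

*Proof.* The last statement follows from (8). Indeed, the Neumann series bounds the inverse by $2/\eta$, and the solution then changes by at most $2\eta\|\mathbf q\|$.

It suffices to prove (8) for $\mathbf q\ne\mathbf 0$. After positive scaling, write

$$\mathbf q_T=\delta\mathbf z,\qquad \mathbf q_Y=\delta\theta\mathbf y,\qquad \max\{\|\mathbf y\|,\|\mathbf z\|\}=1.$$

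Then $\|\mathbf q\|\le\delta$. By Lemma 4.1(iii), it is enough to find $J$ with $|D|\ge\varepsilon/2$ and $\mathbf r=C_J^{-1}\mathbf q\ge(\delta/20)\mathbf e$.

*Case 1: $\|\mathbf y\|\ge n^{-2}$.* A witness exists because (1) is true. Take $J=S$, where $S$ is given by Lemma 4.2. Lemma 4.1 gives

$$D=\sigma(S)\,\varepsilon\,(1+o(1)),\qquad L=\delta\big(y(S)+O(n^{-4})\big).$$

Since $\delta/\varepsilon=n^3$, we obtain $\lambda=-L/D\ge n/16$. For a neutral set, every $\mu_i$ in (5) is at least $1/4$. Hence $\mathbf u\ge(\delta/5)\mathbf e$. Also $\mathbf w\ge-2\delta\mathbf e$, so $\mathbf r\ge\delta(n/80-2)\mathbf e\ge\delta\mathbf e$.

*Case 2: $\|\mathbf y\|<n^{-2}$.* Now $\|\mathbf z\|=1$, and $y(S)=o(1)$ for every $S$. We shall choose a test $g$. Let $S$ consist of $g$, $c$, a witness if $g=g_*$, and enough fillers to have $N$ elements. Put $J=S\cup T_g$.

By (2), (5) and Lemma 4.1,

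$$D=\delta(d_g+o(1)),\qquad L=\delta(z(T_g)+o(1)),\qquad \lambda=-\frac{z(T_g)}{d_g}+o(1).$$

Furthermore,

$$r_i=\lambda+o(1)\quad(i\in Y\cup T_g),\qquad r_i=\delta\big(\mu_i\lambda+z_i+o(1)\big)\quad(i\in T\setminus T_g).$$

It therefore suffices to obtain $\lambda\ge1$ and $\mu_i\lambda+z_i\ge1/16-o(1)$ for all $i\in T\setminus T_g$. There are three possibilities.

(a) If $z_i\ge1/8$ for some $i\in T$, choose the sign test of $i$. Then $\lambda\ge5/4-o(1)$, and all the numbers $\mu_i$ equal 1.

(b) If $z_j+z_{-j}\le-7/8$ for some $j\ge1$, choose the pair test of $j$. Then $\lambda\ge35/32-o(1)$, and again all the numbers $\mu_i$ equal 1.

In both cases the required bounds follow from $\mathbf z\ge-\mathbf e$.

(c) Otherwise, $z_i<1/8$ for all $i$, and $z_i>-7/8-z_{-i}>-1$ for $i\ne0$. As $\|\mathbf z\|=1$, this forces $z_0=-1$. The larger coordinate in each pair exceeds $-7/16$, so there is a transversal $\mathcal I$ with $z_i>-7/16$ for $i\in\mathcal I$.

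Choose $g=g_*$ and a witness containing $\{v_i:i\in\mathcal I\}$. Then $\lambda=2+o(1)$. For $i\in\mathcal I$ we have $\mu_i=1/4$, which gives $\mu_i\lambda+z_i\ge1/16-o(1)$. For the other $i\ne0$ we have $\mu_i=1$, which gives $\mu_i\lambda+z_i\ge1-o(1)$. ∎

### 4.3. False formulas

If (1) is false, let $\mathcal I$ be a transversal such that no witness contains $\{v_i:i\in\mathcal I\}$. If (1) is true, let $\mathcal I$ be any transversal. Define $\mathbf q^*$ by $\mathbf q^*_Y=\mathbf 0$ and $\mathbf q_T^*=\delta\mathbf z^*$, where

$$z_0^*=-1,\qquad z_i^*=0\ \text{ and }\ z_{-i}^*=-\tfrac23\quad\text{for } i\in\mathcal I.$$

**Lemma 4.4.** *If (1) is false, then for every $J$, every $\mathbf r\ge\mathbf 0$ and every $t\ge0$,*

$$\|C_J\mathbf r-t\mathbf q^*\|\ge\eta\max\{\|\mathbf r\|,t\}. \tag{9}$$

*For $t=0$, this inequality also holds when (1) is true.*

*Proof.* Suppose that (9) fails, and scale so that $\max\{\|\mathbf r\|,t\}=1$. Then $\mathbf q=C_J\mathbf r$ satisfies $\|\mathbf q-t\mathbf q^*\|<\eta$. Lemma 4.1(ii) applies, and $q(S)/\theta=O(n^{-9})$. Write $\mathbf r=\lambda\mathbf u+\mathbf w$. We have $\lambda\ge0$, $\|\mathbf u\|\le3$ and $\|\mathbf w\|\le2\delta$.

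If $\|\mathbf r\|=1$, then $\lambda\ge1/4$. If $t=1$, then $0\le r_0\le3\lambda-\delta+O(n^{-13})$. In either case $\lambda\ge\delta/4$. Put $\tau=t/\lambda$. Dividing $D\lambda+L=0$ by $\lambda$ gives

$$\frac{|S|-N}{\theta}+F(\chi)+\sum_{i\in J\cap T}\pi_i(\pi_i+\delta\tau z_i^*)=O\big(n^{-9}(1+1/\lambda)\big). \tag{10}$$

We first show that $S$ is admissible and has $N$ elements. The right side of (10) is $o(1)$. Since $\delta\tau\le4$, each term of the sum is $O(1)$ and is at least $-4$. Also $F(\chi)=O(n^4)$, so $|S|=N$. If $S$ were not admissible, the left side would be at least $7n-2n-3\varepsilon-4n>1$, which is impossible.

We can now use (5). Some $i\in T\setminus T_g$ has $z_i^*\le-2/3$: take $i=0$ unless $T_g=\{0\}$, and in that case take any $i$ with $-i\in\mathcal I$. For this index, $u_i\le\delta(1+o(1))$. If $t=1$, the inequality $r_i\ge0$ therefore gives $\lambda\ge2/3-o(1)$. Thus $\lambda\ge1/4$ in both cases, and $\tau\le4$. Nonnegativity of $\mathbf r$ yields

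$$\mu_i+\tau z_i^*\ge-o(1)\qquad(i\in T\setminus T_g). \tag{11}$$

If $S$ contained both $h$ and $h'$, it would contain no test and we would have $\mu_0=-1/2$, contrary to (11). So the last term of (2) vanishes. The indices outside $T_g$ contribute $O(n\delta^2)=O(n^{-9})$ to (10). Hence

$$\varepsilon\sigma(S)-\chi_c\big(|T_g|-\delta d_g\big)+|J\cap T_g|+\delta\tau\,z^*(J\cap T_g)=O(n^{-9}). \tag{12}$$

The integer $|J\cap T_g|-\chi_c|T_g|$ is therefore $o(1)$, so it is zero. If $S$ contains no test, or if $c\notin S$, then (12) becomes $\varepsilon=O(n^{-9})$, which is false. Thus $S$ contains $c$ and a test $g$, and $T_g\subseteq J$. Dividing (12) by $\delta$ gives

$$d_g+\tau z^*(T_g)=o(1). \tag{13}$$

If $t=0$, this contradicts $|d_g|\ge1/10$. It remains to consider a false formula.

- For a sign test, the left side of (13) is at most $-1/10$.
- For a pair test, (11) with $i=0$ gives $\tau\le1+o(1)$. The left side of (13) is then at least $4/5-2/3-o(1)$.
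- For the main test, $S\cap V$ is a witness. It omits $v_i$ for some $i\in\mathcal I$, so it contains $v_{-i}$. Inequality (11) at $-i$ gives $1/4-2\tau/3\ge-o(1)$. Hence $\tau\le3/8+o(1)$, and the left side of (13) is at least $1/8-o(1)$.

Each case contradicts (13). ∎

### 4.4. Complexity of the recognition problems

**Theorem 4.5.** *Deciding whether a rational matrix belongs to $Q$ is $\Pi_2^p$-complete, and so is deciding whether it belongs to $Q_0$.*

*More precisely, from a formula (1) one can compute in polynomial time a symmetric nondegenerate integer matrix $H$ of order $n$, with entries $O(n^{96})$ and exactly one positive eigenvalue, that has the following property. Let $H'$ be any real matrix with $|H'_{ij}-H_{ij}|\le1$ for all $i,j$. Then $H'\in Q$ if the formula is true, and $H'\notin Q_0$ if it is false.*

*Proof.* By Lemma 2.1 and the inclusion $Q\subseteq Q_0$, it suffices to construct $H$.

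Let $\|M'-M\|\le\eta^3$. Corresponding complementary matrices of $M'$ and $M$ differ by at most $\eta^3$ in norm. If (1) is true, Lemma 4.3 gives $M'\in Q$. If (1) is false, (9) with $t=1$ gives $\mathbf q^*\notin K(M')$. On the other hand, (4) gives $M'\mathbf x^0>\mathbf 0$, so $\mathbf q^*$ is feasible for $M'$. Thus $M'\notin Q_0$ in this case.

Let $\Theta$ be the diagonal matrix with entries $\theta$ on $T$ and 1 on $Y$. By (3), the matrix $\Theta M$ is symmetric and has entries $O(1)$. Round $n^{96}\Theta M$ symmetrically, changing each entry by at most 1, so that the diagonal entries are odd integers and the other entries are even integers. Call the result $H$. All its principal minors are odd, so it is nondegenerate.

Every $H'$ in the statement equals $n^{96}\Theta M'$ for a matrix $M'$ with

$$\|M'-M\|\le\frac{2n}{n^{96}\theta}\le\eta^3.$$

Positive row scaling preserves membership in $Q$ and in $Q_0$. This proves the assertion about $H'$.

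Finally, $H\mathbf x^0>\mathbf 0$, so $H$ has a positive eigenvalue. On the hyperplane $x(Y)=0$ we have

$$\mathbf x^T\Theta M\mathbf x=-\theta\|\mathbf x_T\|_2^2+2\theta\,\mathbf x_T^TA\mathbf x_Y-\|\mathbf x_Y\|_2^2+\theta\,\mathbf x_Y^TB\mathbf x_Y\le-\frac\theta2\|\mathbf x\|_2^2.$$

Here we used $2\mathbf x_T^TA\mathbf x_Y\le\frac12\|\mathbf x_T\|_2^2+2\|A\mathbf x_Y\|_2^2$ and the bounds on $A$ and $B$. Consequently, $\mathbf x^TH\mathbf x\le(n-n^{80}/2)\|\mathbf x\|_2^2$ on this hyperplane. The other $n-1$ eigenvalues are therefore negative. ∎

The number of positive eigenvalues is the least possible for a symmetric Q-matrix, because $\mathbf q=-\mathbf e$ is infeasible for a negative semidefinite matrix.

**Corollary 4.6.**

*(i) For symmetric rational $H$, it is $\Pi_2^p$-complete to decide whether the quadratic program $\min\{\frac12\mathbf x^TH\mathbf x+\mathbf q^T\mathbf x:\mathbf x\ge\mathbf 0\}$ has a Karush–Kuhn–Tucker point for every $\mathbf q$.*

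*(ii) Unless the polynomial hierarchy collapses to its second level, neither $Q$ nor $Q_0$ can be characterized by the existence of a polynomial-size certificate that passes a polynomial-time test for every index set $J$.*

*Proof.* The Karush–Kuhn–Tucker system in (i) is the LCP with matrix $H$. A characterization as in (ii) would place a $\Pi_2^p$-complete problem in $\Sigma_2^p$. ∎

## 5. Application to quitting games

In a quitting game, each player decides at every stage whether to continue, and play stops as soon as someone quits. Normalize the payoffs so that a player who quits alone receives zero. Let the $j$th column of $R$ be the payoff vector when only player $j$ quits. Then $R$ has zero diagonal, and every matrix with zero diagonal arises in this way, up to a positive factor.

Solan and Solan [15] successively discard the players whose rows have only positive off-diagonal entries. They treat separately the case in which the homogeneous LCP has a nonzero solution. In the remaining case they obtain ordinary approximate equilibria if the matrix is not in $Q$, and approximate equilibria using a public signal if it is in $Q$. The next theorem gives the complexity of deciding which alternative applies. Its hypotheses ensure that no player is discarded and that the homogeneous LCP has only the zero solution.

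**Theorem 5.1.** *Recognizing $Q$ remains $\Pi_2^p$-complete for rational matrices that are promised to belong to $R_0$, have zero diagonal, and have a negative entry in every row.*

*Proof.* The upper bound is Lemma 2.1. For hardness, we couple two copies of the matrix (3) weakly and then change the complementary basis.

*Step 1: a singular basis.* Let $J_0$ consist of $h$, $h'$ and $N-2$ fillers, and put $C=C_{J_0}$. The only nonzero entries of $B$ on $J_0\times J_0$ are $B_{hh'}=B_{h'h}=-\omega$. From (6) and (7) we obtain, exactly,

$$u_h=u_{h'}=\frac1{1+\theta\omega},\qquad D=\varepsilon-\frac{2\omega}{1+\theta\omega}=0.$$

By Lemma 4.1, the kernel of $C$ is spanned by the rational vector $\mathbf u$. By Lemma 4.1(i) and (5), no coordinate of $\mathbf u$ is zero.

Let $\mathbf y$ be a rational vector spanning the kernel of $C^T$. Let $C^+$ be the Moore–Penrose inverse of $C$. It satisfies

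$$CC^+=I-\frac{\mathbf y\mathbf y^T}{\|\mathbf y\|_2^2},\qquad C^+\mathbf y=\mathbf 0,\qquad \mathbf u^TC^+=\mathbf 0^T.$$

*Step 2: the new matrix.* Let $\bar C$ be the complementary matrix of the complement of $J_0$. Define

$$f_i=-\frac{(C^+\bar C)_{ii}}{u_i},\qquad E=\frac{\mathbf y\mathbf u^T}{\|\mathbf y\|_2^2\,\|\mathbf u\|_2^2},\qquad \bar E=\frac{\mathbf y\mathbf f^T}{\|\mathbf y\|_2^2},\qquad \rho=\frac{\eta^3}{\|E\|+\|\bar E\|},$$

and

$$Z=\begin{pmatrix}C&\rho E\\ \rho E&C\end{pmatrix},\qquad \bar Z=\begin{pmatrix}\bar C&\rho\bar E\\ \rho\bar E&\bar C\end{pmatrix}.$$

Direct multiplication gives

$$Z^{-1}=\begin{pmatrix}C^+&\rho^{-1}\mathbf u\mathbf y^T\\ \rho^{-1}\mathbf u\mathbf y^T&C^+\end{pmatrix}.$$

We put

$$R=-Z^{-1}\bar Z=-\begin{pmatrix}C^+\bar C+\mathbf u\mathbf f^T&\rho^{-1}\mathbf u\mathbf y^T\bar C\\ \rho^{-1}\mathbf u\mathbf y^T\bar C&C^+\bar C+\mathbf u\mathbf f^T\end{pmatrix}.$$

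This matrix is computable in polynomial time. Its diagonal is zero by the choice of $\mathbf f$.

By (4), the columns of $C$ and $\bar C$ together generate $\mathbb R^n$ as a cone. Since $\mathbf y^TC=\mathbf 0^T$, the vector $\mathbf y^T\bar C$ has entries of both signs. As $\mathbf u$ has no zero coordinate, every row of $R$ has a negative entry.

Multiplication by $Z$ turns the complementary systems of $R$ into the systems

$$C_J\mathbf r_1+E_{J'}\mathbf r_2=\mathbf q_1,\qquad E_J\mathbf r_1+C_{J'}\mathbf r_2=\mathbf q_2,\qquad \mathbf r_1,\mathbf r_2\ge\mathbf 0, \tag{14}$$

where $J$ and $J'$ range over all index sets. Each column of $E_J$ is taken from $\rho E$ or $\rho\bar E$ according to $J$ alone. In particular, $\|E_J\|\le\eta^3$.

*Step 3: the $R_0$ property and false formulas.* Suppose that (14) holds with $\mathbf q_1=\mathbf q_2=t\mathbf q^*$, where $t\ge0$, and either $t=0$ or (1) is false. Put $\nu=\max\{\|\mathbf r_1\|,\|\mathbf r_2\|,t\}$. Applying Lemma 4.4 to both equations gives $\eta\nu\le\eta^3\nu$, so $\nu=0$. Thus $R\in R_0$ for every formula, and $R\notin Q$ if (1) is false.

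*Step 4: true formulas.* Let (1) be true and $(\mathbf q_1,\mathbf q_2)\ne\mathbf 0$. By symmetry and scaling, we may assume that $\|\mathbf q_2\|\le\|\mathbf q_1\|=1$. Choose $J$ for $\mathbf q_1$ by Lemma 4.3, and put

$$\mathbf q'=\mathbf q_2-E_JC_J^{-1}\mathbf q_1.$$

Then $\|\mathbf q'\|\le2$. Choose $J'$ for $\mathbf q'$ by the same lemma. Since $\|E_JC_J^{-1}E_{J'}\|\le\eta^5$, its last statement gives

$$\mathbf r_2:=\big(C_{J'}-E_JC_J^{-1}E_{J'}\big)^{-1}\mathbf q'\ge\mathbf 0,\qquad \|\mathbf r_2\|\le4/\eta.$$

It follows that

$$\mathbf r_1:=C_J^{-1}(\mathbf q_1-E_{J'}\mathbf r_2)\ge\Big(\frac1{20}-4\eta\Big)\mathbf e>\mathbf 0.$$

These vectors solve (14). Hence $R\in Q$. ∎

## 6. Conclusions and further research

We have determined the complexity of recognizing the two basic existence classes of linear complementarity theory. Both problems are $\Pi_2^p$-complete. Unless the polynomial hierarchy collapses, they are therefore harder than deciding the solvability of a single LCP, and harder than recognizing P-matrices or sufficient matrices. The hardness persists for symmetric nondegenerate matrices with polynomially bounded integer entries, at an inverse-polynomial relative distance from the boundary of $Q$.

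The criterion of Solan and Solan has the same complexity. Theorem 5.1 concerns that criterion only, and does not address the complexity of finding equilibria by other methods. Its matrices have entries of polynomial bit size, but we do not claim that they are symmetric or that their entries are polynomially bounded.

Two restricted cases remain for further research. The first is that of matrices with entries in $\{0,\pm1\}$. The second is that of semimonotone or copositive matrices. In these two classes $R_0$ implies $Q$ [3], whereas all our instances belong to $R_0$, so a hardness proof would need a different construction.
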